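\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\begin{document}
\title{An Approximation Scheme for Minimizing Expected Search Time With an Imperfect Local Sensor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Expected Search Time With an Imperfect Local Sensor}
\institute{}
\maketitle

\begin{abstract}
A robot searches a polygonal domain for a stationary object, using a sensor that may overlook it. We give a polynomial-time approximation scheme, on the real RAM, for minimizing the expected detection time when the object has finitely many possible locations. Detection rates are specified on arbitrarily overlapping convex zones, and there may be any number of obstacles. We require three conditions: the rates are bounded, the geodesic range of the sensor is bounded, and the domain is doubling up to the scale of that range. If any one of them is dropped, then for suitable bounds in the other two, approximation within $2-\varepsilon$ is NP-hard.

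Without obstacles, we also obtain an approximation scheme for sensors of unlimited range. It applies to every fixed detection rate that is bounded, nonincreasing and left-continuous in the distance, and integrable over the plane. An example is Koopman's inverse cube law at positive altitude. For an object distributed uniformly in a polygon, the running time is pseudopolynomial.
\end{abstract}

\section{Introduction and Related Work}
An aircraft can fly over a life raft without spotting it, and a sonar can pass a wreck without registering it. Since the work of Koopman~\cite{koopman}, search theory has described such sensors by a \textit{detection rate}, which depends on the positions of the searcher and the object. The probability of a miss decays exponentially in the rate accumulated along the route. The searcher must decide where to go, how slowly to move, and when to come back for another look. We study how to make these decisions so as to minimize the expected time to detection.

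Our starting point is the work of Nguyen~\cite{nguyen} on this objective for \textit{perfect} continuous sensors. For the disk or square sensor of the lawn mowing problem~\cite{afm}, he computes in pseudopolynomial time a route of expected detection time at most $8c\cdot\mathrm{OPT}+2c$, where $c$ is the approximation factor for quota lawn mowing. He proves a similar bound for visibility-based search in a simple polygon. Chakraborty, Kasthurirangan, Mitchell, Nguyen and Perk~\cite{imperfect} then considered an imperfect searcher that inspects one point at a time and maximizes the probability of detection within a budget. Among the directions they leave open are the expected time to detection, and a sensor that searches a whole neighborhood, with distance-dependent detection probability and domain-dependent travel costs. We address these together, in continuous time.

When search effort can be moved at no cost, its optimal allocation is classical~\cite{koopman,stone}. When the effort must follow a path, the problem is NP-hard~\cite{trummel}. Graph search can certify near-optimality for a truncated objective~\cite{asar}, and polylogarithmic approximations are known for the related minimum latency submodular cover problem~\cite{inz}. We know of no earlier polynomial-time approximation scheme (PTAS) for expected-time search with an imperfect sensor whose footprints overlap.

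A perfect sensor of range zero gives the minimum latency problem~\cite{blum94}. Arora and Karakostas~\cite{ak} found a quasi-polynomial scheme for trees and Euclidean instances. Sitters~\cite{sitters} found a PTAS for trees, the plane and planar graphs, and Skachkov and Dorn~\cite{sd} an efficient PTAS in every fixed dimension. From Sitters we borrow the use of shifted, geometrically growing phases, each divided into a constant number of blocks. From Klein~\cite{klein06,klein08} we borrow the combination of a spanner with edge contraction.

Two further difficulties arise in our setting. First, no location is ever finished, so the locations cannot simply be divided among the phases. We instead replan for the posterior distribution in each phase, and show that an \textit{additive} approximation in each phase suffices. Second, the rates may be discontinuous, so rounding a route to a grid, however fine, can destroy its value. We therefore round only the endpoints of short steps. A dynamic program chooses these endpoints, and a local search chooses the motions between them.

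Our results are as follows.
\begin{enumerate}
\item We give a PTAS for the expected detection time on \textit{local} instances (Theorem~\ref{thm:main}). These have finitely many possible object locations, bounded rates given on convex zones, bounded geodesic range, and a domain that is doubling up to the scale of the range. The rates need not be symmetric, continuous, or the same for different locations.
\item If any one of the conditions on rate, range and doubling is dropped, and the bound in the other two is a large enough constant, then approximation within $2-\varepsilon$ is NP-hard, even in a simple polygon (Theorem~\ref{thm:hard}).
\item In the plane without obstacles, we allow unlimited range for every fixed, bounded, nonincreasing, left-continuous and integrable detection law (Theorem~\ref{thm:law}). For the uniform distribution on a polygon, as in~\cite{nguyen}, the running time is pseudopolynomial.
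\end{enumerate}

\section{Preliminaries}
The robot moves in a closed, connected polygon with holes $F$. We write $d(y,y')$ for geodesic distance in $F$ and $|y-y'|$ for Euclidean distance. Distances are geodesic unless stated otherwise. A \textit{motion} is a path in $F$ traversed at speed at most 1, so waiting is allowed. A \textit{route} is a motion from a given point $s$. A route of finite duration is continued by waiting.

The object has a finite set $X$ of possible locations, which we call \textit{targets}. Target $x$ has prior probability $w_x$ and a rate function $\kappa_x:F\to[0,\infty)$ that is not identically zero. The \textit{exposure} of $x$ along a route $\gamma$ and the detection time $T$ are given by
\[
h_x(\gamma,t)=\int_0^t\kappa_x(\gamma(u))\,du,\qquad
\mathrm{Pr}_\gamma(T>t)=\sum_{x\in X}w_xe^{-h_x(\gamma,t)}.
\]
For a motion $P$ of finite duration, $h_x(P)$ is its total exposure. A motion \textit{exposes} $x$ if it visits a point where $\kappa_x>0$.

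\paragraph{\textbf{The expected detection time problem}}
Find a route $\gamma$ minimizing $E[T\mid\gamma]=\int_0^\infty \mathrm{Pr}_\gamma(T>t)\,dt$. We denote the infimum by OPT.

\medskip
The rates are specified by a list of \textit{zones}. A zone is an intersection of $O(1)$ closed disks and half-planes, possibly a single point. Each target assigns a nonnegative number to each zone. Then $\kappa_x(y)$ is the largest number assigned by $x$ to a zone containing $y$, or 0 if there is none. For example, intersecting disks about $x$ with the triangles of its visibility polygon describes a camera that is blocked by walls and weakens with distance.

Let $n$ be the total number of vertices, zones and targets. Let $N\ge2$ bound the diameter of $F$ and the reciprocals of the positive rates. We use a real RAM with square roots, exponentials and logarithms. For a constant $\Delta\ge1$, an instance is \textit{$\Delta$-local} if:
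\begin{itemize}
\item[(A1)] $\kappa_x\le\Delta$ for every $x$;
\item[(A2)] the set $\{\kappa_x>0\}$ has geodesic diameter at most 1 for every $x$;
\item[(A3)] every geodesic ball of radius $r\le1$ is covered by $\Delta$ geodesic balls of radius $r/2$.
\end{itemize}
Condition (A2) fixes the unit of length, and (A1) says that the sensor needs an appreciable time to detect. Condition (A3) holds with a constant $\Delta$ if $F$ is convex. It also holds if every unit square meets $O(1)$ edges of $F$, because the part of $F$ in such a square splits into $O(1)$ convex pieces. Since $d$ is a path metric, a cover of a ball of radius $r$ by balls of radius $1/2$ extends to a cover of the ball of radius $r+1/2$ by unit balls. So (A3) also bounds covering numbers at every constant radius.

We add the triangles of a triangulation of $F$ to the zones, with all numbers zero. The \textit{type} of a point of $F$ is the set of zones containing it. It determines all rates at that point. An arrangement of $O(n)$ lines and circles has $O(n^2)$ faces, so there are at most $m=O(n^2)$ types; we take $m\ge n$. The zones of a type $\sigma$ intersect in a closed convex set $F_\sigma\subseteq F$. On $F_\sigma$, every rate is at least its value at a point of type $\sigma$.

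We use four published results, all with polynomial-time algorithms.
\begin{itemize}
\item[(T1)] \textit{Orienteering}~\cite{blum07}. In a finite metric with weighted points, one can find a walk from a given root, within a given length budget, that collects a constant fraction of the maximum possible weight.
\item[(T2)] \textit{Subset spanner}~\cite{klein06}. Given a planar graph with edge lengths and a vertex set $S$, one can find a subgraph that preserves distances between vertices of $S$ within a factor $1+\eta$. Its length is $O(\eta^{-4})$ times that of a minimum Steiner tree of $S$.
\item[(T3)] \textit{Low-diameter decomposition}~\cite{kpr}. Given a planar graph with edge weights and an integer $k$, one can delete an $O(1/k)$ fraction of the weight so that any two vertices that remain connected are $O(k)$ edges apart in the original graph.
\item[(T4)] \textit{Contraction decomposition}~\cite{klein08,dhm}. The edges of a planar graph can be partitioned into $k$ classes so that contracting any one class gives treewidth $O(k)$.
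\end{itemize}

\section{Searching With a Time Horizon}\label{sec:horizon}
For nonnegative target weights $v$ with sum $|v|$ and a horizon $L$, put
\[
f_\gamma(t)=\sum_x v_xe^{-h_x(\gamma,t)},\qquad J(\gamma)=\int_0^Lf_\gamma(t)\,dt.
\]
In this section we minimize $J$ up to an additive error $O(\eta)L|v|$, for a $\Delta$-local instance and $L\ge1/\Delta$. We normalize $|v|=1$ and take $\eta=1/K$ for an integer $K\ge20$. Constants may depend on $\Delta$ and $K$, except that the constant in $O(\eta)$ is absolute. We will often use that delaying all exposure by at most $t$ increases $J$ by at most $t$. Until Section~\ref{sec:long}, running times are polynomial in $n$ and $L$.

Divide $[0,L]$ into $K$ \textit{blocks} of duration $\eta L$, and divide each block into $b=\lceil\Delta L\rceil$ \textit{steps} of equal duration $\tau$. There are $M=Kb$ steps, and $\eta/(2\Delta)\le\tau\le\eta/\Delta$. Set
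\[
\delta=\eta\tau,\qquad \tau_1=(1+7\eta)\tau,\qquad \tau_2=(1+10\eta)\tau.
\]

\subsection{Confining the search}
Let $F_0$ be the part of $F$ within Euclidean distance $2L+10$ of $s$. Choose a \textit{net} $Z\subset F$ containing $s$, whose points are at least $\delta/2$ apart, such that every point of $F_0$ is within $\delta$ of $Z$. It can be selected greedily from sample points of the overlay of the triangulation with a fine grid. By (A3), every ball of radius 3 contains at most a constant number $D$ of net points.

\begin{lemma}\label{lem:graph}
We can compute a planar graph $\mathcal G$ on $Z$, of maximum degree at most $D$, in which adjacent vertices are within distance $5\delta$. Net points $a,a'$ with $d(a,a')\le2$ and $d(s,a)\le2L+8$ are at most $D$ edges apart in $\mathcal G$.
\end{lemma}
\begin{proof}
Fix a geodesic for each pair of net points. Let $\Gamma$ be the plane graph formed by $Z$ and those of these geodesics that lie in $F_0$, subdivided so that every edge has length at most $\delta$. Join each vertex of $\Gamma$ to a nearest net point by a geodesic, and insert vertices at all new bends and crossings. In the resulting plane graph, edges have length at most $\delta$ and every vertex has a path of length at most $2\delta$ to $Z$.

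Take a shortest-path forest rooted at $Z$, contract each tree to its root, and delete loops and parallel edges. This gives $\mathcal G$. Adjacent roots are within $5\delta$, which also bounds the degree. The geodesic from $a$ to $a'$ is a path of $\Gamma$, and the roots of its vertices are within distance 3 of $a$. Its image in $\mathcal G$ is therefore a walk on at most $D$ vertices. \hfill$\blacksquare$
\end{proof}

For each target choose a point $y_x$ with $\kappa_x(y_x)>0$. If $d(s,y_x)>L+1$, no route exposes $x$ by time $L$. Otherwise choose an \textit{anchor} $z_x\in Z$ within $\delta$ of $y_x$, and let $Z_x$ be the set of net points within distance 2 of $z_x$.

A \textit{link} is an unordered pair of net points, possibly equal, at distance at most $\tau_1$. Every edge of $\mathcal G$ is a link. The next lemma finds a region, of size proportional to the horizon, in which every route can be imitated.

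\begin{lemma}\label{lem:region}
We can compute a set $X_1$ of anchored targets and a set $Z'$ of $O(b)$ net points within distance $2L+8$ of $s$, containing $s$ and all $Z_x$ with $x\in X_1$, such that the following holds for every route $\gamma$.
\begin{enumerate}
\item[(a)] The targets outside $X_1$ that $\gamma$ exposes by time $L$ have total weight at most $\eta$.
\item[(b)] There are points $a_0=s,a_1,\dots,a_M\in Z'$ and motions $P_i^*$ of duration $\tau_1$ from $a_{i-1}$ to $a_i$ with this property. If step $i$ of $\gamma$ exposes $x\in X_1$, then $a_{i-1},a_i\in Z_x$, and $P_i^*$ gives $x$ at least as much exposure as that step.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $p_i$ be a net point within $\delta$ of $\gamma(i\tau)$, with $p_0=s$. If step $i$ exposes $x$, then $p_{i-1}$ and $p_i$ are within $1+\tau+2\delta\le2$ of $z_x$, so both lie in $Z_x$. Walk through the $p_i$, and from each make a round trip to every anchor within distance 2. This visits the anchors of all exposed targets and has length at most $5DM$.

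Let $1/c$ be the fraction guaranteed by (T1). Run that algorithm $\lceil c/\eta\rceil$ times on the anchors, with root $s$ and budget $5DM$, each time counting only the weight not collected earlier. Let $X_1$ be the set of collected targets. Some round collects weight at most $\eta/c$. In that round no walk within the budget could collect more than $\eta$, which proves (a).

Let $S$ consist of $s$ and all $Z_x$ with $x\in X_1$. The computed walks have total length $O(b)$, so they visit $O(b)$ anchors. Hence $S$ has a spanning tree of length $O(b)$. All of $S$ is within $L+4$ of $s$, so the geodesics between its points lie in $\Gamma$. By (T2), we find a connected subgraph $\Gamma'$ of $\Gamma$, of length $O(b)$, that preserves distances in $S$ within a factor $1+\eta$. Let $Z'$ consist of the net points within $\delta$ of $\Gamma'$ and within $2L+8$ of $s$. Since $O(b)$ unit balls cover $\Gamma'$, we have $|Z'|=O(b)$.

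For (b), set $a_i=p_i$ whenever $p_i\in S$. Let $i<i'$ be consecutive indices of this kind. There is a path in $\Gamma'$ from $p_i$ to $p_{i'}$ of length at most $(1+\eta)(\tau+2\delta)(i'-i)$. Cut it into $i'-i$ equal parts, and move the cut points to net points within $\delta$ to obtain $a_{i+1},\dots,a_{i'-1}$. After the last index with $p_i\in S$, keep $a_i$ constant. Consecutive points are at distance at most $(1+\eta)(\tau+2\delta)+2\delta\le\tau_1$. All are within $M\tau_1\le2L$ of $s$, and hence lie in $Z'$.

If $p_{i-1},p_i\in S$, let $P_i^*$ go from $p_{i-1}$ to $\gamma((i-1)\tau)$, copy step $i$, go to $p_i$, and wait for the remaining time. Otherwise step $i$ exposes no target of $X_1$, and $P_i^*$ follows a geodesic. \hfill$\blacksquare$
\end{proof}

\subsection{Choosing the motions}
We first optimize a single motion for a linear objective.

\begin{lemma}\label{lem:response}
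Given a link $\{a,a'\}$ and prices $\pi_x\ge0$, we can compute in polynomial time a polygonal motion $P'$ from $a$ to $a'$, of duration $\tau_2$, such that $\sum_x\pi_xh_x(P')\ge\sum_x\pi_xh_x(P)$ for every motion $P$ from $a$ to $a'$ of duration $\tau_1$.
\end{lemma}
\begin{proof}
The objective is the time integral of $g=\sum_x\pi_x\kappa_x$, and $g$ depends only on the type. Fix $P$, and let $g_{\max}$ be the largest value of $g$ along it. A type $\sigma$ visited by $P$ has \textit{level} $\lfloor g(\sigma)/(\eta g_{\max})\rfloor\in\{0,\dots,K\}$, or level 0 if $g_{\max}=0$. Call a time interval $[t,t']$ \textit{good} if $P(t),P(t')\in F_\sigma$ for a visited type $\sigma$ whose level is at least every level visited during $(t,t')$.

We claim that an interval whose interior visits only levels at most $\ell$ splits into fewer than $(m+1)^{\ell+1}$ good intervals. For $\ell=-1$ the interval is a point and needs none. For $\ell\ge0$, let $t$ be the infimum of the interior times of level $\ell$, if there are any. There are finitely many types, so $t$ is the infimum of the interior times of a single type $\sigma$ of level $\ell$. Let $t'$ be the supremum of those times. Since $F_\sigma$ is closed, $[t,t']$ is good. Repeat on the part after $t'$, whose interior avoids $\sigma$. This produces at most $m$ good intervals and at most $m+1$ gaps. The interiors of the gaps visit only levels below $\ell$, and the claim follows by induction.

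Cut $P$ at a time when $g=g_{\max}$, and apply the claim to both parts. On each good interval, replace $P$ by uniform motion along a segment. The segment lies in $F_\sigma$, so the total loss is at most $\eta g_{\max}\tau_1$. Waiting for time $\eta\tau_1$ at the cut point recovers this loss. The new motion has at most $p=2(m+1)^{K+1}$ pieces.

Let $\nu=\eta\tau/(3p)$. Within Euclidean distance 1 of $a$, overlay the zone boundaries with a grid of side $\nu/2$. Choose a sample point in each face of each dimension, and include $a$ and $a'$ as samples. Move each breakpoint of the motion to a sample of the same type within Euclidean distance $\nu$. Every piece stays in its set $F_\sigma$, so our lower bound on its rate still holds. Lengthen the duration of each piece by $2\nu$, and round it up to a multiple of $\nu$. The speed is again at most 1, and the duration is at most $(1+\eta)\tau_1+\eta\tau\le\tau_2$.

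It therefore suffices to find a longest path in an acyclic graph of polynomial size. Its nodes are pairs of a sample and a multiple of $\nu$ up to $\tau_2$. Its arcs are the feasible uniform motions along segments, valued by the integral of $g$. Any remaining time is spent at $a'$. \hfill$\blacksquare$
\end{proof}

Now fix a set $Y$ of targets, of total weight $v(Y)$, and a list of $p\le2M$ links with repetitions allowed. Let link $i$ be assigned to a block $j(i)$. For motions $\mathbf P=(P_1,\dots,P_p)$ joining the ends of these links, put
\[
H_{x,j}=\sum_{i:\,j(i)\le j}h_x(P_i),\qquad
\Phi_Y(\mathbf P)=\frac1K\sum_{j=1}^K\sum_{x\in Y}v_xe^{-H_{x,j}}.
\]
A single motion contributes little exposure. This lets us argue as in the conditional gradient method~\cite{fw} that a local optimum is nearly global.

\begin{lemma}\label{lem:local}
In polynomial time we can compute motions $\mathbf P$ of duration $\tau_2$ such that $\Phi_Y(\mathbf P)\le\Phi_Y(\mathbf P^*)+5\eta\,v(Y)$ for all motions $\mathbf P^*$ of duration $\tau_1$ on the same links.
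\end{lemma}
\begin{proof}
Start with geodesics. For link $i$, apply Lemma~\ref{lem:response} with prices $\pi_x=\frac{v_x}{K}\sum_{j\ge j(i)}e^{-H_{x,j}}$ on $Y$ and zero elsewhere. Replace $P_i$ by the result $P_i'$ if this lowers $\Phi_Y$ by more than $\eta v(Y)/p$. Stop when no link qualifies. There are at most $p/\eta$ replacements.

By (A1), each motion gives each target exposure at most $\theta=2\eta$. For $h,h'\in[0,\theta]$,
\[
1-e^{h-h'}\ge h'-h-(h'-h)^2\ge(1-\theta)h'-(1+\theta)h.
\]
Replacing $P_i$ by $P_i'$ lowers $\Phi_Y$ by $\sum_x\pi_x(1-e^{h_x(P_i)-h_x(P_i')})$. At termination, Lemma~\ref{lem:response} therefore gives
\[
\eta v(Y)/p\ge\sum_x\pi_x\big((1-\theta)h_x(P_i^*)-(1+\theta)h_x(P_i)\big).
\]
Summing over $i$, and writing $H^*_{x,j}$ for the exposures of $\mathbf P^*$, we obtain
\begin{equation}\label{eq:local}
\eta v(Y)\ge\frac1K\sum_{j}\sum_{x\in Y}v_xe^{-H_{x,j}}\big((1-\theta)H^*_{x,j}-(1+\theta)H_{x,j}\big).
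\end{equation}
For $H,H^*\ge0$, convexity of the exponential yields
\[
e^{-H}\big((1-\theta)H^*-H\big)\ge e^{-H}-e^{-(1-\theta)H^*}\ge e^{-H}-e^{-H^*}-\theta.
\]
Also $\theta He^{-H}\le\theta$. So the right side of \eqref{eq:local} is at least $\Phi_Y(\mathbf P)-\Phi_Y(\mathbf P^*)-2\theta v(Y)$. \hfill$\blacksquare$
\end{proof}

\subsection{Choosing the links}
Let $\mathcal G'$ be the subgraph of $\mathcal G$ induced by the vertices at most $D$ edges from $Z'$. It has $O(b)$ vertices and edges.

For $x\in X_1$, join $z_x$ to every point of $Z_x$ by a path of at most $D$ edges in $\mathcal G'$, using Lemma~\ref{lem:graph}. Add $v_x$ to the weight of each edge in the union of these paths. The total edge weight is at most $D^2$. By (T3), we can delete edges of weight at most $\eta$ so that any two vertices in one component are at most $D'$ edges apart in $\mathcal G'$, for a constant $D'\ge D$. We call the vertex sets of these components \textit{clusters}. Each has constant size. The deletion serves only to define them, and $\mathcal G'$ keeps all its edges.

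A target $x\in X_1$ \textit{belongs} to a cluster if that cluster contains $Z_x$. The targets of $X_1$ that belong to no cluster have weight at most $\eta$.

Next apply (T4) to $\mathcal G'$, with a large constant $k$ to be fixed below. We try each class $E$ in turn. A cluster is \textit{dirty} if an endpoint of an edge of $E$ is at most $D'$ edges from it, and \textit{clean} otherwise. Since the degree is bounded, each cluster is dirty for at most $c_1$ classes, where the constant $c_1$ does not depend on $k$.

A link between vertices of $\mathcal G'$ is \textit{allowed} if it is an edge of $\mathcal G'$, or if one end is in a clean cluster and the other is at most $D'$ edges away. A link with both ends in one clean cluster is allowed, and we say that it belongs to that cluster.

A \textit{plan} consists of multisets $\mu_1,\dots,\mu_K$ of allowed links and vertices $q_0,\dots,q_K$ of the contracted graph $\mathcal G'/E$, where $q_0$ is the image of $s$. For each $j$ we require that
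\begin{enumerate}
\item[(i)] $|\mu_j|+2|E|\le(1+\eta)b$;
\item[(ii)] after the contraction, the links of $\mu_j$ can be ordered into a walk from $q_{j-1}$ to $q_j$.
\end{enumerate}
For each clean cluster, run Lemma~\ref{lem:local} on the targets and link copies that belong to it, assigning the copies in $\mu_j$ to block $j$. The \textit{cost} of the plan is the sum of the resulting values $\Phi_Y$, plus the weight of all targets that belong to no clean cluster.

\begin{lemma}\label{lem:dp}
For each class $E$ that admits a plan, a cheapest plan can be found in polynomial time.
\end{lemma}
\begin{proof}
Take a tree decomposition of $\mathcal G'/E$ of width $O(k)$. For a vertex $a$ of a clean cluster, the vertices at most $D'$ edges from $a$ form a connected set that is untouched by the contraction. Add $a$ to every original bag that meets this set. The bags containing $a$ still form a subtree. Each original member of a bag causes only a constant number of additions, so the width remains constant. Now every allowed link and every clean cluster is contained in some bag. Enumerate $q_1,\dots,q_K$, and add $q_0,\dots,q_K$ to all bags.

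Treat each clean cluster, with all its links, as one item, and treat each remaining allowed link as one item. By duplicating bags, make the tree binary and assign each item to its own node, whose bag contains it. The state of a partial solution below a node records the following for each $j$:
\begin{itemize}
\item the number of link copies used;
\item the parity of the degree of each bag vertex;
\item which bag vertices are touched by a link, and their partition into connected components.
\end{itemize}
We require even degree at vertices that have left the bag, and require every component to meet the bag. There are polynomially many states.

An item has constantly many links, so we can enumerate their multiplicities in all blocks. These determine its contribution to the cost. Partial solutions are combined by adding counts, parities and costs, and by merging partitions. At the root we test (i). We test (ii) by Euler's criterion: the links of $\mu_j$, together with one extra edge $q_jq_{j-1}$, must form a connected multigraph with even degrees. \hfill$\blacksquare$
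\end{proof}

\begin{lemma}\label{lem:short}
In time polynomial in $n$ and $L$, we can compute a polygonal route $\beta$ with $J(\beta)\le J(\gamma)+21\eta L$ for every route $\gamma$.
\end{lemma}
\begin{proof}
We first show that a cheap plan exists. Take the points $a_i$ of Lemma~\ref{lem:region} for $\gamma$. For a class $E$, let $W_E$ be the weight of the targets belonging to dirty clusters, and let $M_E$ be the number of indices $i\ge1$ with $a_i$ in a dirty cluster. The average over the classes of
\[
W_E+(DM_E+2|E|)/b
\]
is at most $(c_1+c_1DK+O(1))/k$. Fix $k$ so that this bound is at most $\eta$, and take a class that does not exceed the average.

By Lemma~\ref{lem:graph}, $a_{i-1}$ and $a_i$ are at most $D$ edges apart in $\mathcal G'$. If their link is not allowed, then $a_i$ is in a dirty cluster, and we replace the link by such a path. Let $\mu_j$ consist of the links that arise from block $j$. This is a plan.

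If $x$ belongs to a clean cluster, then every step exposing $x$ has its link in that cluster, by Lemma~\ref{lem:region}(b). So we may use the motions $P_i^*$, and geodesics on the added edges, for comparison in Lemma~\ref{lem:local}. Among the remaining targets, those exposed by $\gamma$ by time $L$ have weight at most $3\eta$. The unexposed ones contribute their full weight to $f_\gamma$. Hence
\begin{equation}\label{eq:cost}
\text{cost}\le\frac1K\sum_{j=1}^Kf_\gamma(j\eta L)+8\eta\le\frac{J(\gamma)}{L}+8\eta.
\end{equation}

Now take a cheapest plan over all classes. Choose a preimage $s_j$ of each $q_j$, with $s_0=s$. For block $j$, consider the multigraph formed by $\mu_j$ and one extra edge $s_js_{j-1}$. For each component of $E$ that it touches, add a spanning tree of that component. By (ii), the result is connected, and each component of $E$ (isolated vertices included) contains an even number of odd-degree vertices. Doubling suitable tree edges makes all degrees even. Removing the extra edge from an Euler tour leaves a walk from $s_{j-1}$ to $s_j$ that contains $\mu_j$. By (i), it has at most $(1+\eta)b$ links.

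The route $\beta$ follows these walks and spends time $\tau_2$ on each link. On links that belong to clean clusters it uses the computed motions, reversed if necessary. On the others it uses geodesics. Reversal does not change exposure. Block $j$ ends by time $j(1+\eta)b\tau_2\le j\eta L+12\eta L$. Since $f_\beta$ is nonincreasing and at most 1,
\[
J(\beta)\le13\eta L+\eta L\sum_{j=1}^Kf_\beta(j\eta L+12\eta L)\le13\eta L+L\cdot\text{cost}.
\]
Combining this with \eqref{eq:cost} proves the lemma. \hfill$\blacksquare$
\end{proof}

\subsection{Long horizons}\label{sec:long}
When $L$ is very large, sensing while in transit gives a negligible advantage. We use this to remove $L$ from the running time.

\begin{theorem}\label{thm:horizon}
Fix $\Delta$ and $\eta$. Given a $\Delta$-local instance, weights $v$ and a horizon $L\ge1/\Delta$, we can compute in time polynomial in $n$ a polygonal route $\beta$ with $J(\beta)\le J(\gamma)+O(\eta)L|v|$ for every route $\gamma$.
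\end{theorem}
\begin{proof}
Let $|v|=1$ and $\zeta=\eta L/(Km)$. If $\zeta<8m$, then $L$ is polynomial in $n$ and Lemma~\ref{lem:short} applies. Assume $\zeta\ge8m$.

Call a type \textit{active} if some rate is positive on it. Choose one point of each active type, and call it a \textit{post}. A \textit{schedule} is a sequence of at most $Km$ stays, each consisting of a post and a waiting time. It is executed along geodesics from $s$, and only the exposure gained while waiting is counted.

\textit{From routes to schedules.} Let $\gamma$ be a route. For each block and each active type visited in it, choose one time of such a visit. In the order of these times, wait at the corresponding post for as long as $\gamma$ spends in that type during that block.

Let $t<t'$ be consecutive chosen times, counting 0 as the first. The function $u\mapsto d(\gamma(t),\gamma(u))$ is 1-Lipschitz. By (A2), its values at times of active type lie in at most $n\le m$ intervals of length 1. So during $[t,t']$ the route spends time at least $d(\gamma(t),\gamma(t'))-m$ in inactive types. Also by (A2), a point of active type is within distance 1 of its post. The stays for the first $j$ blocks therefore end by time $j\eta L+Km(m+2)\le(j+1)\eta L$. Thus the schedule has $J\le J(\gamma)+2\eta L$. For a polygonal route, this conversion takes polynomial time.

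\textit{Simplifying schedules.} Cap all rates at $(\ln K)/\zeta$ and lengthen every stay by $\zeta$. The total delay is at most $\eta L$. If the rate of a target is capped at some stay, the added time alone reduces its miss probability to at most $\eta$. So $J$ grows by at most $2\eta L$. Similarly, changing each distance among the posts and $s$ by at most $\zeta$ changes $J$ by at most $\eta L$.

Join two posts if some target has positive rate at both. Each resulting component has diameter at most $m$. Choose one of its posts as its \textit{hub}. Discard the components whose hub is farther than $2L$ from $s$, with their targets, since they cannot be reached by time $L$.

\textit{A small equivalent instance.} The geodesics between the hubs and $s$ form a plane graph of polynomial size, with edges of length $O(L)$. Reduce its maximum degree to 3 by expanding vertices into paths of length zero. Draw it orthogonally on a grid of polynomial size~\cite{valiant}, and enlarge the drawing by an integer factor $t$. Each edge now has length at most $t\cdot\mathrm{poly}(n)$ and passes through a square of side $t/4$ that no other edge meets. In this square, a zigzag of unit spacing can add any length up to $\Omega(t^2)$, with error $O(1)$.

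Let one unit of the drawing represent length and time $\ell=L/t^{3/2}$. The desired edge lengths are then $O(t^{3/2})$ units. Each can be attained with an error of $t\cdot\mathrm{poly}(n)$ units, which represents $L\cdot\mathrm{poly}(n)/\sqrt t$. Thicken the drawing into corridors of polynomially small width. Place the posts of each component, as distinct one-point zones with their capped rates, within half a unit of their hub.

For a large enough polynomial $t$, all distances among the posts and $s$ are reproduced within $\zeta$. Moreover $\zeta/\ell\ge8m$, and the rates per new time unit are at most 1. Every unit square meets $O(1)$ edges, so the new instance is $O(1)$-local. Its size and its horizon $t^{3/2}$ are polynomial.

By the conversions above, $\gamma$ gives a route in the new instance with a loss of $O(\eta)L$ in the original units. Apply Lemma~\ref{lem:short} there, convert the result to a schedule, and execute that schedule in $F$. The further loss is again $O(\eta)L$. \hfill$\blacksquare$
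\end{proof}

\section{Minimizing Expected Detection Time}
\subsection{Sensors of bounded range}
We first show that an approximation scheme needs each of the three conditions.

\begin{theorem}\label{thm:hard}
For every $\varepsilon>0$ there is a $\Delta$ with the following property. If only two of (A1), (A2) and (A3) are required, whichever two they are, then approximating OPT within $2-\varepsilon$ is NP-hard. This holds even if $F$ is a simple polygon and $N$ is polynomial in $n$.
\end{theorem}
\begin{proof}
In min sum set cover, we order the vertices of a hypergraph to minimize the average, over the hyperedges, of the position of the first vertex of the hyperedge. Feige, Lov\'asz and Tetali~\cite{flt} show that, for some constant $r$, approximation within $2-\varepsilon/2$ is NP-hard on regular $r$-uniform hypergraphs. Let such a hypergraph have $q$ vertices and optimum $\mu$. Each vertex lies in an $r/q$ fraction of the hyperedges, so $\mu\ge q/(2r)$. Let $\xi$ be a small constant with $1/\xi$ an integer. We may assume $q\ge\xi^{-2}$.

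Let $F$ be a very thin comb, with a spine of length $\xi^2q$ and with $q$ evenly spaced teeth of length $1/2$, one for each vertex. Put $s$ at an end of the spine. The targets are the hyperedges, with equal probabilities. A hyperedge has rate $\xi^{-1}\ln(1/\xi)$ at one point on the tip of each of its teeth, and rate 0 elsewhere.

A route reaches its $i$th distinct tip no earlier than time $i-1/2$. Its order of first visits therefore has value at most $E[T\mid\gamma]+1$.

Conversely, cut an optimal order into $1/\xi$ batches of nearly equal size. Serve each batch in one pass along the spine, waiting for time $\xi$ at each of its tips. The $i$th vertex is served by time $i+O(\xi q)$. The whole tour takes time $O(q)$ and misses the object with probability at most $\xi$. Repeating it gives $\mathrm{OPT}\le\mu+O(\xi q)=(1+O(\xi r))\mu$. For small $\xi$, the hardness follows.

This comb satisfies (A1). It is also doubling at every scale: a ball of radius at most 4 meets $O(\xi^{-2})$ teeth, and a larger ball is covered by $O(1)$ balls of half its radius centered on the spine. So only (A2) fails. If we shrink the comb by a factor $q$ and multiply the rates by $q$, then (A2) and (A3) hold. If we instead shorten the spine to length 1, shrink by a factor 3 and triple the rates, then (A1) and (A2) hold. The analysis is the same in each case. \hfill$\blacksquare$
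\end{proof}

\subsubsection{Approximation algorithm}
We describe the algorithm in a form that also serves Section~\ref{sec:law}. Fix an integer $k\ge12$ and put $\eta_0=2^{-k^2-k}$. Suppose we know a lower bound $c_0>0$ on OPT, and a \textit{fallback route} whose expected detection time is at most $U$ for each individual target. Suppose also that, for any weights $0\le v\le w$ and any $L\in[c_0,U/\eta_0]$, a subroutine returns a route $\beta$ with
\begin{equation}\label{eq:oracle}
J(\beta)\le\int_0^L\min\{|v|,f^*(t)\}\,dt+\eta_0L|v|.
\end{equation}
Here $f^*\ge0$ is a fixed function, which the algorithm need not know.

For each shift $u\in\{0,\dots,k-1\}$, let $L_i=2^{k(ki+u)}c_0$, and let $I$ be the first index with $L_I\ge2^kU$. Start with $v^0=w$. Phase $i=0,\dots,I$ is as follows.
\begin{enumerate}
\item Call the subroutine with weights $v^i$ and horizon $L_i$. Let $\beta_i$ be its route and $J_i$ its value.
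\item Choose $t_i\in\{L_i,L_i/2,\dots,L_i/2^{k-1}\}$ minimizing $t_if_{\beta_i}(t_i)$.
\item Follow $\beta_i$ until time $t_i$ and retrace it to $s$. Set $v_x^{i+1}=v_x^ie^{-h_x(\beta_i,t_i)}$.
\end{enumerate}
After phase $I$, follow the fallback route. We output the route $\overline\gamma$ of the shift with the smallest sum $\sum_iJ_i$.

\subsubsection{Running time}
For fixed $k$, the algorithm makes $O(1+\log(U/c_0))$ calls to the subroutine. The remaining work is the evaluation of exposures along polygonal routes.

\subsubsection{Analyzing the approximation factor}
The choice of $t_i$ makes the return to $s$ cheap. The same inequality pays for the additive error of the next phase.

\begin{lemma}\label{lem:phases}
$E[T\mid\overline\gamma]\le(1+O(1/k))\int_0^{U/\eta_0}f^*(t)\,dt$.
\end{lemma}
\begin{proof}
Fix a shift, and write $W_i=|v^i|$ and $\Sigma=\sum_iJ_i$. For each of the $k$ candidates $t$ in step 2, the interval $(t/2,t]$ contributes at least $tf_{\beta_i}(t)/2$ to $J_i$. These intervals are disjoint, so
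\begin{equation}\label{eq:return}
t_iW_{i+1}\le2J_i/k.
\end{equation}

When phase $i$ starts, the probability that the object is at $x$ and undetected is at most $v_x^i$. So the phase contributes at most $J_i+t_iW_{i+1}$ to the expected detection time. The fallback route contributes at most $UW_{I+1}\le t_IW_{I+1}$. By \eqref{eq:return}, the expected detection time is at most $(1+4/k)\Sigma$. In particular, $c_0\le2\Sigma$.

For $i\ge1$ we have $\eta_0L_i=2^{-k}L_{i-1}\le t_{i-1}$. Splitting the integral in \eqref{eq:oracle} at $t_{i-1}$ and using \eqref{eq:return} gives
\[
J_i\le2t_{i-1}W_i+\int_{t_{i-1}}^{L_i}f^*\le\frac4kJ_{i-1}+\int_{t_{i-1}}^{L_i}f^*.
\]
For $i=0$, the error in \eqref{eq:oracle} is $\eta_0L_0\le2^{-k}c_0\le2\Sigma/k$. Since $L_I\le U/\eta_0$, summing over the phases yields
\[
\Big(1-\frac6k\Big)\Sigma\le\int_0^{U/\eta_0}f^*+\sum_{i<I}\int_{2^{-k}L_i}^{L_i}f^*.
\]
The intervals $(2^{-k}L_i,L_i]$ are disjoint over all pairs $(i,u)$. For some shift, the last sum is therefore at most $\frac1k\int_0^{U/\eta_0}f^*$. The lemma follows. \hfill$\blacksquare$
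\end{proof}

\begin{theorem}\label{thm:main}
Fix $\Delta\ge1$ and $\varepsilon>0$. For every $\Delta$-local instance we can compute, in time polynomial in $n$ and $\log N$, a route $\overline\gamma$ with $E[T\mid\overline\gamma]\le(1+\varepsilon)\mathrm{OPT}$. The route consists of a finite polygonal motion followed by repetitions of one tour.
\end{theorem}
\begin{proof}
By (A1), $\mathrm{Pr}_\gamma(T>t)\ge e^{-\Delta t}$, so we may take $c_0=1/\Delta$. The fallback route repeats a tour that waits for time $N$ at a point of positive rate for each target. The tour takes time at most $3nN$ and detects the object with probability at least $1-1/e$. So we may take $U=5nN$.

For any route $\gamma^*$, let $f^*(t)=\mathrm{Pr}_{\gamma^*}(T>t)$. For weights $v\le w$ we have $f_{\gamma^*}(t)\le\min\{|v|,f^*(t)\}$. Theorem~\ref{thm:horizon}, with $\eta$ a small multiple of $\eta_0$, thus provides \eqref{eq:oracle}. Apply Lemma~\ref{lem:phases} with $k=\Theta(1/\varepsilon)$, and take the infimum over $\gamma^*$. \hfill$\blacksquare$
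\end{proof}

\subsection{Sensors of unlimited range}\label{sec:law}
We now let the robot move freely in the plane. A \textit{detection law} is a nonincreasing, left-continuous function $\lambda:[0,\infty)\to[0,\infty)$. An object at $x$ is detected from $y$ at rate $\lambda(|y-x|)$. The law is \textit{integrable} if $0<\int_0^\infty r\lambda(r)\,dr<\infty$. Examples are a constant rate on a disk, Gaussian decay, and Koopman's inverse cube law $\lambda(r)=ca/(a^2+r^2)^{3/2}$ for an observer at altitude $a>0$. We regard the law as fixed, so constants may depend on it.

Choose $r_0>0$ with $\lambda(2r_0)>0$. For $\eta\in(0,1)$ and a threshold $0<\alpha\le\lambda(2r_0)$, define $\lambda'$ as follows. It is zero where $\lambda<\alpha$. Elsewhere it is $\lambda$ rounded down to a value $\alpha(1+\eta)^i$ with $i\ge0$ an integer. Then $\lambda'$ takes finitely many values, and the sets where it is at least a given positive value are closed disks. With $\psi=\min\{\lambda,\alpha\}$ we have
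\begin{equation}\label{eq:split}
\lambda'\le\lambda\le(1+\eta)\lambda'+\psi,\qquad\lambda'(2r_0)\ge\lambda(2r_0)/2.
\end{equation}

A small rate can still produce a large exposure over a long time. We show that the places where this happens have small area and are connected to the route, so they can be searched directly. The nearest-point argument is the one used for the weak maximum principle in potential theory~\cite{ugaheri}. The offset $\rho$ will be used to discretize the prior.

\begin{lemma}\label{lem:tail}
For every $\eta$ there is a threshold $\alpha$ with the following property. For every route $\gamma$, horizon $L$ and offset $\rho\in[0,r_0]$, there is a route $\gamma'$ such that, for all $x\in\mathbb R^2$ and $t\le L$,
\[
e^{-h'_x(\gamma',\,t+2\eta L)}\le e^{-h_x(\gamma,t)}+\eta.
\]
Here $h$ and $h'$ are the exposures for the laws $\lambda(r+\rho)$ and $\lambda'(r+\rho)$.
\end{lemma}
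\begin{proof}
Let $\psi^+(r)=\psi(\max\{r-r_0,0\}/2)$ and $\iota=\int_{\mathbb R^2}\psi^+(|z|)\,dz$. By dominated convergence, $\iota\to0$ as $\alpha\to0$. Tile the plane with closed squares of diameter $r_0$. \textit{Mark} a square if $\int_0^L\psi^+(|\gamma(u)-z|)\,du\ge\eta$ at each of its points $z$. Integrating over $z$ shows that at most $2L\iota/(\eta r_0^2)$ squares are marked.

Let $\gamma'$ follow $\gamma$, slowed by a factor $1+\eta$. When it first touches a connected component of the union of the marked squares, it makes a detour through the centers of all squares of that component. At each center it waits for time $2\ln(1/\eta)/\lambda(2r_0)$. The detours take constant time per square, so their total duration is at most $\eta L$ if $\alpha$ is small enough. By time $t+2\eta L$, the route $\gamma'$ has completed $\gamma[0,t]$ and all detours that start on it.

Fix $x$ and $t$. If $\int_0^t\psi(|\gamma(u)-x|)\,du<\eta$, then \eqref{eq:split} gives $h'_x(\gamma',t+2\eta L)\ge h_x(\gamma,t)-\eta$, which suffices.

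Otherwise let $y$ be a point of $\gamma[0,t]$ nearest to $x$. If $z$ lies in a square that meets the segment $xy$, then for all $u\le t$,
\[
|\gamma(u)-z|\le|\gamma(u)-x|+|x-y|+r_0\le2|\gamma(u)-x|+r_0.
\]
Hence $\psi^+(|\gamma(u)-z|)\ge\psi(|\gamma(u)-x|)$, and every such square is marked. The square containing $x$ thus lies in a component touched by $\gamma[0,t]$. By \eqref{eq:split}, the wait at its center reduces the miss probability of $x$ to at most $\eta$. \hfill$\blacksquare$
\end{proof}

\begin{theorem}\label{thm:law}
Fix an integrable detection law and $\varepsilon>0$. Suppose that there are no obstacles, and that $s$ and the object lie in a square of side $N\ge2$. We can compute a route with $E[T\mid\overline\gamma]\le(1+\varepsilon)\mathrm{OPT}$
\begin{enumerate}
\item[(a)] in time polynomial in $n$ and $\log N$, for any prior on $n$ points;
\item[(b)] in time polynomial in $n$ and $N$, for the uniform prior on a polygonal region $R$ with $n$ vertices and area $|R|\ge1/N$.
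\end{enumerate}
\end{theorem}
\begin{proof}
Let $F$ be the square. Projecting a route onto $F$ increases neither its speed nor its distance to any point of $F$, so we may restrict all routes to $F$. Choose $k=\Theta(1/\varepsilon)$, let $\eta$ be a small multiple of $\eta_0$, and take $\alpha$ from Lemma~\ref{lem:tail}.

In case (a), keep the given targets and put $\rho=0$. In case (b), tile $F$ with squares of a diameter $\rho\le r_0$ to be chosen below. The targets are their centers, each weighted by the fraction of $R$ in its square. We consider two instances on these targets: the \textit{full} one with law $\lambda(r+\rho)$, and the \textit{truncated} one with law $\lambda'(r+\rho)$. The rates in both are at most the true rates. So the true expected detection time of a route is at most its value in the truncated instance.

We run the approximation algorithm on the truncated instance, with $c_0=1/\lambda(0)$. After rescaling length and time by a constant, this instance is $\Delta$-local for a constant $\Delta$ independent of $\rho$, and $c_0\ge1/\Delta$. In case (a), the fallback route repeatedly visits all targets, and $U=O(nN)$. In case (b), it repeatedly visits the centers of a tiling of $F$ by $O(N^2)$ squares of diameter at most $r_0$, and $U=O(N^2)$ independently of $\rho$. In both cases it waits for unit time at each stop.

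Let $\gamma^*$ be any route, and let $f^*(t)$ be its miss probability in the full instance. By Lemma~\ref{lem:tail}, for all $v\le w$ and all $L$ there is a route in the truncated instance with
\[
J\le\int_0^L\min\{|v|,f^*(t)\}\,dt+3\eta L|v|.
\]
Theorem~\ref{thm:horizon} therefore provides \eqref{eq:oracle}, and Lemma~\ref{lem:phases} applies. In case (a), $f^*$ is the true miss probability, and we are done.

In case (b), replacing a point by its center and offsetting the law adds at most $2\rho$ to the argument of $\lambda$. Hence
\[
f^*(t)-\mathrm{Pr}_{\gamma^*}(T>t)\le\frac{t}{|R|}\int_{\mathbb R^2}\big(\lambda(|z|)-\lambda(|z|+2\rho)\big)\,dz\le4\pi\rho\,tN\int_0^\infty\lambda(r)\,dr.
\]
Taking $\rho$ to be a small constant multiple of $N^{-5}$ gives
\[
\int_0^{U/\eta_0}f^*(t)\,dt\le E[T\mid\gamma^*]+\frac{c_0}{k}\le\Big(1+\frac1k\Big)E[T\mid\gamma^*].
\]
The number of targets is polynomial in $N$, and the theorem follows. \hfill$\blacksquare$
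\end{proof}

\paragraph{Remark}
The exponents in our running times grow very quickly with $1/\varepsilon$ and $\Delta$, and we make no claim of practicality. The perfect disk, square and visibility sensors of~\cite{nguyen} have infinite rate and are not covered by Theorems~\ref{thm:main} and~\ref{thm:law}. We also do not treat laws that are not integrable, such as the inverse square law.

\end{document}
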